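\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{The joint distribution of the extreme eigenvalues of a real or quaternion Wishart matrix is \#P-hard to compute
\thanks{{\bf Keywords.} Zonal polynomial, hypergeometric function, quaternion matrix, Wishart matrix, permanent.
{\bf 2020 Mathematics Subject Classification.} 62H10, 60B20, 33C70, 68Q17.}}
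\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing eigenvalue distributions of a real or quaternion central Wishart matrix $W\sim W_m(n,\Sigma)$ to $b$ binary places. For any fixed rationals $0<x<y$, we prove that computing $P(x<\lambda_{\min},\,\lambda_{\max}<y)$ is \#P-hard. This holds even when $\Sigma$ is rational and diagonal, $\frac12I\le\Sigma\le2I$, and, in the real case, $n-m$ is odd. On the same inputs, both marginal distributions can be computed in time polynomial in $m$, $n$, $b$ and the length of $\Sigma$. The orthogonal and symplectic integrals ${}_0F_0(X,Y)$ have a similar threshold. For bounded rational diagonal $X$, they can be computed in polynomial time when $Y$ has two fixed rational eigenvalues, and they are \#P-hard when $Y$ has three.
\end{abstract}

\section{INTRODUCTION}

The exact distribution theory of Wishart eigenvalues rests on the zonal polynomials and hypergeometric functions of Constantine \cite{con} and James \cite{james}. For a real Wishart matrix with general covariance $\Sigma$, the distribution of $\lambda_{\max}$ is a ${}_1F_1$ function \cite{con}, and that of $\lambda_{\min}$ is a finite zonal series under a parity condition \cite{khatri}. Li and Xue \cite{lx} obtained both formulae for quaternion matrices. Such series can be summed by the algorithms of \cite{ke} and \cite{hntt}, and the real smallest eigenvalue also has a Pfaffian formula \cite{wg}.

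The next question is the joint distribution of the two extremes, that is, the probability that the whole spectrum lies in an interval $(x,y)$. For real matrices with $\Sigma=I$ it is a Pfaffian, and for complex matrices with general $\Sigma$ it is a determinant; see \cite{chiani}. For real and quaternion matrices with general $\Sigma$, the eigenvalue density contains the group integral ${}_0F_0(X,Y)$, for which a convenient formula has long been sought \cite{bh,be}. Since the marginal distributions avoid this integral, one may hope that the joint distribution of only two eigenvalues avoids it too.

In this paper, we show that it does not. Fix rationals $0<x<y$, let $\Sigma$ be rational and diagonal with $\frac12I\le\Sigma\le2I$, and let $n-m$ be odd in the real case. Then $P(\lambda_{\min}>x)$ and $P(\lambda_{\max}<y)$ can each be computed to $b$ binary places in polynomial time (Theorem \ref{marginal}). Computing the probability of their intersection is \#P-hard (Theorem \ref{main}). So the joint distribution is not a determinant or Pfaffian of polynomial order with efficiently computable entries, unless the permanent can be computed in polynomial time. We also locate the threshold for ${}_0F_0(X,Y)$. For bounded rational diagonal $X$, it is easy when $Y$ has two fixed rational eigenvalues and \#P-hard when $Y$ has three, the multiplicities being part of the input (Theorem \ref{three}). All these statements concern evaluation to high precision. They do not exclude approximation by simulation.

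Both hardness theorems come from one computation with quaternion matrices, and the real case follows by duality. A quaternion Wishart matrix whose covariance has two distinct eigenvalues leads to the polynomial
$$
\prod_{i<j}(s_i-s_j)^4\prod_{i<j}(t_i-t_j)^4\prod_{i,j}(s_i-t_j)^2 .
$$
Integrating out the $s_i$ against a weight gives a Pfaffian in the $t_j$. The key point (Lemma \ref{universal}) is that a block of its kernel can be prescribed arbitrarily by choosing the weight.

Several ingredients are borrowed. The finite form of the quaternion group integral is due to Br\'ezin and Hikami \cite{bh} and to Berg\`ere and Eynard \cite{be}. The Pfaffian identities are those of de Bruijn \cite{db}; compare \cite{bs}. Our polynomial-time statements are included for contrast. They combine these identities with Selberg-type integrals of the kind used by Kaneko \cite{kaneko}. The closest published work on complexity concerns symmetric polynomials. Curticapean, Limaye and Srinivasan \cite{cls} proved that some monomial symmetric polynomials are hard. They, and Chaugule et al.\ \cite{ckl}, choose sparse values for algebraically independent generators, building on Bl\"aser and Jindal \cite{bj}; we use both ideas. Our last step to the permanent is a version of Gurvits's argument \cite{gur} for mixed discriminants of matrices of rank two.

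In \S2 we collect the facts on zonal polynomials and on computation that we need. In \S3 we prove that a certain sum of zonal polynomials is \#P-hard. Hypergeometric functions are treated in \S4, and the extreme eigenvalues in \S5.

\section{PRELIMINARY}

Let $\F$ be the real field or the quaternion algebra, and put $\theta=\frac12$ or $\theta=2$ accordingly. We write $A^*$ for the conjugate transpose, $\tr$ for the real part of the trace, and $\etr=\exp\tr$. For Hermitian $X$, the determinant $|X|$ is the product of the eigenvalues; it is a polynomial in the real coordinates of $X$. Let $(dX)$ be Lebesgue measure in the real coordinates on and above the diagonal, and let $(dO)$ be the Haar probability measure on the unitary group over $\F$. The coefficient of $s^j$ in $f$ is $[s^j]f$. Put
$$
\Delta(s)=\prod_{i<j}(s_j-s_i),\quad p_m=\theta(m-1)+1,\quad
\Gamma_m(a)=\pi^{\theta m(m-1)/2}\prod_{i=1}^m\Gamma(a-\theta(i-1)).
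$$
The Hermitian $m\times m$ matrices form a real space of dimension $mp_m$. For $n\ge m$, the Wishart matrix $W\sim W_m(n,\Sigma)$ has density
\begin{equation}\label{dens}
\frac{|\theta\Sigma^{-1}|^{\theta n}}{\Gamma_m(\theta n)}\etr(-\theta\Sigma^{-1}W)\,|W|^{\gamma},\qquad \gamma=\theta(n-m+1)-1 .
\end{equation}

For a partition $\kappa=(k_1,k_2,\ldots)$ of $k$, put $(a)_\kappa=\prod_i(a-\theta(i-1))_{k_i}$. Let $C_\kappa$ be the zonal polynomial, so that $\sum_{\kappa\vdash k}C_\kappa(X)=(\tr X)^k$. Let $P_\kappa$ and $Q_\kappa$ be the dual Jack bases with parameter $1/\theta$. Both are multiples of $C_\kappa$. Set
$$
G_X(s)=|I-sX|^{-\theta}=1+g_1s+g_2s^2+\cdots.
$$
The $g_j$ are algebraically independent generators of the ring of symmetric functions. Hence every power series $G$ with $G(0)=1$ defines values $P_\kappa[G]$ and $Q_\kappa[G]$, which depend only on $G$ modulo $s^{k+1}$. By \cite[VI.10]{mac},
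\begin{gather}
\prod_iG(s_i)=\sum_\kappa Q_\kappa[G]\,P_\kappa(s),\label{cauchy}\\
P_\kappa(I_r)\,Q_\kappa(X)=(\theta r)_\kappa\frac{C_\kappa(X)}{k!},\qquad
|I-X|^{-a}=\sum_\kappa(a)_\kappa\frac{C_\kappa(X)}{k!}.\label{binom}
\end{gather}

The next three integrals are in \cite[\S7.2]{muir} for real matrices and in \cite[Theorems 3.3 and 3.6]{lx} for quaternion matrices; see also \cite{gr}. For $X,Z>0$, $a>p_m-1$ and $c<1-k$,
\begin{gather}
\int C_\kappa(XOYO^*)(dO)=\frac{C_\kappa(X)C_\kappa(Y)}{C_\kappa(I_m)},\label{split}\\
\int_{S>0}\etr(-ZS)|S|^{a-p_m}C_\kappa(S)(dS)=\Gamma_m(a)(a)_\kappa|Z|^{-a}C_\kappa(Z^{-1}),\label{lap}\\
\int_{\R_+^r}P_\kappa(-1/s)\,|\Delta(s)|^{2\theta}\prod_is_i^{-c}e^{-s_i}\,ds=\frac{P_\kappa(I_r)}{(c)_\kappa}\,\mathcal N_r(c).\label{inv}
\end{gather}
Here $\mathcal N_r(c)$ is the value for the empty partition. By Selberg's formula,
\begin{equation}\label{selberg}
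\mathcal N_r(c)=\prod_{j=0}^{r-1}\frac{\Gamma(1-c+j\theta)\,\Gamma(1+(j+1)\theta)}{\Gamma(1+\theta)}.
\end{equation}
We use the hypergeometric functions
$$
{}_1F_1(a;c;X)=\sum_\kappa\frac{(a)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)}{k!},\qquad
{}_0F_0(X,Y)=\int\etr(XOYO^*)(dO).
$$
For $X$ of order $N$, formulae \eqref{binom} and \eqref{split} give
\begin{equation}\label{two}
{}_0F_0\big(X,\diag(y_1I_M,y_0I_{N-M})\big)=\etr(y_0X)\,{}_1F_1\big(\theta M;\theta N;(y_1-y_0)X\big).
\end{equation}

\begin{definition}
For power series $G,H$ with constant term $1$, put
$$
\Psi_k(a;G,H)=\Psi^{\theta}_k(a;G,H)=\sum_{\kappa\vdash k}(a)_\kappa\,P_\kappa[G]\,Q_\kappa[H].
$$
\end{definition}

This expression is symmetric in $G$ and $H$.

\begin{lemma}\label{psi}
\begin{enumerate}
\item[$(1)$] If $H$ is a polynomial, $Z>0$ has order $m$ and $t>0$, then
$$
\int_{S>0}\etr(-tZS)\,|H(S)|\,(dS)=\Gamma_m(p_m)\,|tZ|^{-p_m}\sum_{k\le m\deg H}t^{-k}\,\Psi_k(p_m;G_{Z^{-1}},H).
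$$
\item[$(2)$] $\Psi_k^{\theta}(a;G,H)=(-\theta)^k\,\Psi_k^{1/\theta}(-a/\theta;G^{-1/\theta},H^{-1/\theta})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Expand $|H(S)|$ by \eqref{cauchy} and apply \eqref{lap}.

(2) Let $\kappa'$ be the conjugate partition. In our notation, the duality of Jack functions \cite[VI.10]{mac} reads $P^\theta_\kappa[G]=(-1)^kQ^{1/\theta}_{\kappa'}[G^{-1/\theta}]$. The same holds with $P$ and $Q$ exchanged. Finally, $(a)^\theta_\kappa=(-\theta)^k(-a/\theta)^{1/\theta}_{\kappa'}$.
\end{proof}

We now fix the model of computation. Dimensions, degrees, degrees of freedom and exponents of determinants are written in unary. Other rational numbers are written in binary. The symbol $\poly$ denotes a polynomial in the length of the input.

\begin{definition}
A family of real numbers is \emph{tractable} if a deterministic algorithm computes each of them within $2^{-b}$, in time polynomial in $b$ and the length of its index. The family is \emph{\#P-hard} if the permanent of a $0$--$1$ matrix can be computed in polynomial time with an oracle that returns such approximations.
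\end{definition}

The name is justified by Valiant's theorem that this permanent is \#P-complete \cite{val}. In a hardness proof, ``tractable'' means tractable with the help of the oracle. We call a nonzero constant \emph{elementary} if it is an explicit product or quotient of polynomially many rationals, square roots of rationals, exponentials of polynomially bounded rationals, and values of $\Gamma$ at polynomially bounded points of $\frac12\mathbb N$. Elementary constants and their reciprocals are tractable.

\begin{lemma}\label{interp}
Let $f$ range over a family of polynomials of polynomially bounded degree.
\begin{enumerate}
\item[$(1)$] Suppose that the number of variables is bounded, and that $f$ is tractable on a given rational product grid which determines it. Then its coefficients and its values at rational points are tractable.
\item[$(2)$] Fix $\alpha<\beta$. If $f$ is tractable at the rational points of $[\alpha,\beta]^m$, then it is tractable at all rational points.
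\item[$(3)$] Let $f$ be symmetric of degree at most $k$ in $k$ variables, and tractable at rational points. Then its value at the roots of a given monic rational polynomial $\Pi$ of degree $k$ is tractable.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The weights in Lagrange's formula are rationals of polynomial length. So only polynomially many binary places are lost.

(2) Apply (1) on the line joining the given point to a rational interior point of the cube.

(3) We follow the idea of \cite{bj}. Put $\Pi_\sigma(s)=(1-\sigma)\prod_{j=1}^k(s-j)+\sigma\Pi(s)$. For $0\le\sigma\le2^{-\poly}$, it changes sign on every interval $[j-\frac12,j+\frac12]$, so its roots can be found by bisection. The values of $f$ on $\{0,\ldots,k\}^k$ are tractable, hence bounded by $2^{\poly}$. The coefficients of $f$ then obey a bound of the same kind. Thus the value of $f$ at the roots of $\Pi_\sigma$ is tractable for these $\sigma$. This value is a polynomial of degree at most $k$ in $\sigma$, and (1) gives it at $\sigma=1$.
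\end{proof}

\begin{lemma}\label{edge}
Let $\mu$ range over a family of signed measures on $[-d,d]$ with total variation at most $2^d$, where $d$ is a given polynomially bounded integer. Put $\hat\mu(t)=\int e^{-tu}d\mu(u)$.
\begin{enumerate}
\item[$(1)$] If $\hat\mu(t)$ is tractable for rational $0\le t\le2^{-d}$, then the moments of $\mu$ are tractable.
\item[$(2)$] If the moments are tractable, then so is $\hat\mu(t)$, for positive integers $t$ written in unary.
\item[$(3)$] Suppose that the moments are tractable, that $\mu$ is carried by $[0,d]$, and that on $[0,1)$ it has the density
\begin{equation}\label{edgeform}
\sum_{j=0}^dc_j\frac{u^{\rho+j-1}}{\Gamma(\rho+j)},
\end{equation}
where $\rho\in\frac12\mathbb N$ is given and $0<\rho\le d$. Then the $c_j$ are tractable.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have
$$
h^{-j}\sum_{i=0}^j(-1)^i\binom ji\hat\mu(ih)=\int\Big(\frac{1-e^{-hu}}{h}\Big)^jd\mu(u).
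$$
This differs from the $j$th moment by at most $2^{\poly}h$. Take $h=2^{-b-\poly}$.

(2) Sum $O(dt+b)$ terms of the Taylor series.

(3) The polynomial $\sum_jc_ju^j/\Gamma(\rho+j)$ has $L^1$ norm at most $4^d$ on $[\frac12,1]$. Inverting the Gram matrix of the monomials on this interval gives $|c_j|\le2^{\poly}$. For $t\ge1$,
$$
\Big|\hat\mu(t)-\sum_jc_jt^{-\rho-j}\Big|\le2^de^{-t}+e^{1-t}\sum_j|c_j|\le2^{\poly}e^{-t}.
$$
Multiply by $t^{\rho+d}$ and interpolate at $t=t_0,\ldots,t_0+d$, using (2). This gives each $c_j$ with error at most $2^{\poly}(t_0+d+1)^{3d}e^{-t_0}$, where $\poly$ does not depend on $t_0$. So an integer $t_0$ polynomial in $b$ and the length of the input suffices.
\end{proof}

Densities of the form \eqref{edgeform} arise as follows. Let $f$ be homogeneous of degree $e$ on a cone of dimension $e'$, and let $\lambda$ be a linear form positive on the cone, with $fe^{-\lambda}$ integrable. By scaling, the image of $f(x)\,dx$ under $\lambda$ has the density
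\begin{equation}\label{hom}
\frac{u^{e+e'-1}}{\Gamma(e+e')}\int f(x)e^{-\lambda(x)}dx .
\end{equation}

\section{ZONAL POLYNOMIALS AND THE PERMANENT}

Throughout this section, $\eta_1$ and $\eta_2$ are fixed distinct nonzero rationals, and
$$
H_{u_1,u_2}(s)=(1-\eta_1s)^{u_1}(1-\eta_2s)^{u_2}.
$$
Then $\Psi_k(a;G,H_{u_1,u_2})$ is a polynomial of degree at most $k$ in each of $a,u_1,u_2$. We shall prove that it is \#P-hard. Until Theorem \ref{core} we work over the quaternions, so $\theta=2$.

Let $N=M+\nu$ with $M,\nu\ge1$. For $s=(s_1,\ldots,s_M)$ and $t=(t_1,\ldots,t_\nu)$, put
$$
\mathcal R_0(s;t)=\Delta(s)^4\,\Delta(t)^4\prod_{i,j}(s_i-t_j)^2 .
$$
The first lemma is a degenerate case of the finite expansions in \cite{bh,be}, and contour integrals of this type appear in \cite{be,pmc}. We include a proof because we need the leading term.

\begin{lemma}\label{residue}
There are an elementary constant $C$ and a polynomial $\mathcal R(s;t)$ such that
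$$
\Delta(s_1,\ldots,s_N)^4\,{}_1F_1\big(2M;2N;\diag(s_1,\ldots,s_N)\big)
=C\sum_{|I|=M}\exp\Big(\sum_{i\in I}s_i\Big)\,\mathcal R(s_I;s_{I^c}).
$$
The polynomial $\mathcal R$ has degree less than $4N$ in each variable, and its homogeneous part of highest degree is $\mathcal R_0$.
\end{lemma}
\begin{proof}
With contours on a large circle, put
$$
J(s)=\oint\cdots\oint\Delta(z)^4\prod_{l=1}^M\Big(e^{z_l}\prod_{i=1}^N(z_l-s_i)^{-2}\frac{dz_l}{2\pi\mathrm i}\Big).
$$
Let $\Lambda_c$ be the linear functional on Laurent polynomials that sends $\prod_lz_l^{j_l}$ to $\prod_l\big(\Gamma(1-c+j_l)/\Gamma(1-c)\big)$. Formula \eqref{inv} says
$$
\Lambda_c\big(\Delta^4P_\kappa(-1/z)\big)=\frac{P_\kappa(I_M)}{(c)_\kappa}\Lambda_c(\Delta^4).
$$
This is an identity of rational functions of $c$. At $c=2N$, a check on monomials shows
$$
\oint\cdots\oint f(-z)\prod_lz_l^{-c}e^{z_l}\frac{dz_l}{2\pi\mathrm i}=\Gamma(c)^{-M}\Lambda_c(f).
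$$
Expanding the integrand of $J$ by \eqref{cauchy} and using \eqref{binom} and \eqref{selberg}, we obtain
$$
J(s)=J(0)\,{}_1F_1(2M;2N;\diag s),\qquad J(0)=\prod_{j=0}^{M-1}\frac{(2j+2)!}{2\,(2N-2j-1)!}.
$$

Now let the $s_i$ be distinct and take residues. Each pole is double. Terms with two variables at the same pole vanish, because of the factor $\Delta(z)^4$. Hence
$$
J(s)=M!\sum_{|I|=M}\exp\Big(\sum_{i\in I}s_i\Big)\prod_{i\in I}\Big(1+\frac{\partial}{\partial z_i}\Big)
\Big[\Delta(z_I)^4\prod_{i\in I}\prod_{j\ne i}(z_i-s_j)^{-2}\Big]_{z_I=s_I}.
$$
Apart from the exponential, each term is a constant times $\prod_{i<j}(s_i-s_j)^{-e_{ij}}$. Here $0\le e_{ij}\le2$ if both indices lie in $I$, $e_{ij}\in\{2,3\}$ if exactly one does, and $e_{ij}=0$ otherwise. So multiplication by $\Delta(s)^4$ gives a polynomial with the stated degree bound. Its highest part is the term without derivatives, which is $\mathcal R_0(s_I;s_{I^c})$.
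\end{proof}

A linear functional on polynomials in one variable will be specified by its values on the monomials. For two such functionals, put
$$
\mathcal Z(\ell_1,\ell_2)=\big(\ell_1^{\otimes M}\otimes\ell_2^{\otimes\nu}\big)(\mathcal R_0),
$$
where $\ell_1$ acts on each $s_i$ and $\ell_2$ on each $t_j$.

\begin{lemma}\label{twogroups}
Suppose that $\Psi_k(2N-1;G,H_{-2M,-2\nu})$ is tractable for rational polynomials $G$ with $G(0)=1$. Then $\mathcal Z(\ell_1,\ell_2)$ is tractable for rational functionals $\ell_1,\ell_2$ on the polynomials of degree less than $4N$.
\end{lemma}
\begin{proof}
Put $z_j=1/\eta_j$, $\delta=z_2-z_1$ and $Z=\diag(z_1I_M,z_2I_\nu)$. Then $G_{Z^{-1}}=H_{-2M,-2\nu}$ and $p_N=2N-1$. For $G=\sum_ig_is^i$, define
$$
\widetilde G(z)=\sum_ii!\,g_iz^{-i-1},\qquad \lambda_j(s^i)=(-1)^i\,\widetilde G^{(i)}(z_j)\quad(j=1,2).
$$
If $z_1,z_2>0$, then $\lambda_j(f)=\int_0^\infty f(s)G(s)e^{-z_js}ds$. Write the integral in Lemma \ref{psi}(1) in terms of eigenvalues and use \eqref{two} and Lemma \ref{residue}. We get
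\begin{align*}
\sum_{k\le N\deg G}\Psi_k(2N-1;G,H_{-2M,-2\nu})
&=\frac{|Z|^{2N-1}}{\mathcal N_N(0)}\int_{\R_+^N}\Delta(s)^4\,{}_0F_0(\diag s,-Z)\prod_iG(s_i)\,ds\\
&=\frac{C\binom NM|Z|^{2N-1}}{\mathcal N_N(0)\,\delta^{2N(N-1)}}\,
\big(\lambda_1^{\otimes M}\otimes\lambda_2^{\otimes\nu}\big)\big(\mathcal R(\delta s;\delta t)\big).
\end{align*}
The first and last expressions are rational in $z_1,z_2$. So they agree whatever the signs of $z_1$ and $z_2$.

The polynomials $G$ of degree at most $8N$ with $G(0)=1$ correspond to $\widetilde G(z)=z^{-1}+z^{-8N-1}h(z)$, with $h$ an arbitrary polynomial of degree less than $8N$. By Hermite interpolation at $z_1$ and $z_2$, for any rational $\tau$ we can find $G$ in polynomial time with
$$
\lambda_j(s^i)=(\tau/\delta)^i\,\ell_j(s^i),\qquad 0\le i<4N,\quad j=1,2.
$$
Hence $(\ell_1^{\otimes M}\otimes\ell_2^{\otimes\nu})(\mathcal R(\tau s;\tau t))$ is tractable. It is a polynomial in $\tau$, and its coefficient of $\tau^{\deg\mathcal R_0}$ is $\mathcal Z(\ell_1,\ell_2)$.
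\end{proof}

The number $\mathcal Z$ involves only two functionals. The next lemma shows that it can simulate a separate functional for every variable.

\begin{lemma}\label{universal}
Let $\nu$ be even, and put $L=3\nu$, $D=4L^2$ and $M=(D-\nu)/2$. Given rational functionals $\varphi_1,\ldots,\varphi_\nu$ on the polynomials of degree less than $L$, we can find in polynomial time rational functionals $\ell_1,\ell_2$ such that
$$
\mathcal Z(\ell_1,\ell_2)=\pm M!\,\nu!\,(D-1)!!\;(\varphi_1\otimes\cdots\otimes\varphi_\nu)\big(\Delta(t)^3\big).
$$
The sign depends only on $\nu$.
\end{lemma}
\begin{proof}
Let $e(s)=(1,s,\ldots,s^{D-1})^{\mathsf T}$. The confluent Vandermonde formula gives
$$
\mathcal R_0(s;t)=\Delta(t)^3\det\big(e(s_1),e'(s_1),\ldots,e(s_M),e'(s_M),e(t_1),\ldots,e(t_\nu)\big).
$$
Let $A$ be the matrix of the skew form $\ell_1(fg'-f'g)$ in the basis $1,s,\ldots,s^{D-1}$. Let $E$ be the matrix with columns $e(t_j)$. By de Bruijn's expansion \cite{db}, $\ell_1^{\otimes M}$ sends the determinant to
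$\pm M!\Pf\left(\begin{smallmatrix}A&E\\-E^{\mathsf T}&0\end{smallmatrix}\right)$.
If $A$ has an inverse $K=(K_{ij})_{0\le i,j<D}$, a Schur complement yields
\begin{equation}\label{pf}
\ell_1^{\otimes M}(\mathcal R_0)=\pm M!\,\Pf(A)\,\Delta(t)^3\,\Pf\big(K(t_i,t_j)\big)_{i,j=1}^\nu,
\end{equation}
where $K(t,t')=\sum_{i,j}K_{ij}t^it'^j$. We claim that the block $(K_{ij})_{i,j<L}$ can be made equal to any given skew rational matrix $(K^0_{ij})$, with $\Pf A=\pm(D-1)!!$.

Take a series $v(s)=\sum_{a\ge0}v_as^{-a}$ with $v_0=1$, and put $v_a=0$ for $a<0$. Define
$$
\ell_1(f)=[s^{D-2}]\,(f/v^2).
$$
Let $f,g$ have degree less than $D$, and write $f/v=\sum_{i<D}\alpha_is^i$ and $g/v=\sum_{j<D}\beta_js^j$. The Wronskian of $f/v$ and $g/v$ is $(fg'-f'g)/v^2$. Therefore
$$
\ell_1(fg'-f'g)=\sum_{i+j=D-1}(j-i)\,\alpha_i\beta_j ,
$$
and only $0\le i,j<D$ occur in this sum. The vector $(\alpha_i)_{0\le i<D}$ is sent to the coefficient vector of $f$ by the unitriangular matrix $V=(v_{l-i})_{i,l}$. So $V^{\mathsf T}AV$ is antidiagonal, with entry $D-1-2i$ in row $i$. These entries are odd. Hence $A$ is invertible, $\Pf A=\pm(D-1)!!$, and
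\begin{equation}\label{kernel}
K_{ij}=\sum_{l=0}^{D-1}\frac{v_{l-i}\,v_{D-1-l-j}}{2l-D+1}.
\end{equation}

Now choose
$$
v_{2Lr}=1,\qquad v_{D-1-2Lr-\sigma}=x_{r,\sigma}\qquad(0\le r<L,\ \ 0\le\sigma\le2L-2),
$$
and let all other $v_a$ vanish. These indices are distinct. Those of the first kind are at most $2L^2-2L$, and those of the second kind are at least $2L^2+1$. For $i,j<L$, the two indices in a term of \eqref{kernel} have sum $D-1-i-j$, which lies between $4L^2-2L+1$ and $4L^2-1$. So a nonzero term has one index of each kind, and
$$
K_{ij}=\sum_{r=0}^{L-1}x_{r,i+j}\Big(\frac1{4Lr+2i-D+1}-\frac1{4Lr+2j-D+1}\Big).
$$
The Cauchy matrix $\big(1/(4Lr+2i-D+1)\big)_{0\le i,r<L}$ is invertible. So for each $\sigma$ we can solve
$$
\sum_{r=0}^{L-1}\frac{x_{r,\sigma}}{4Lr+2i-D+1}=\tfrac12K^0_{i,\sigma-i}\qquad(0\le i<L),
$$
where entries of $K^0$ outside the block are zero. Then $K_{ij}=\frac12(K^0_{ij}-K^0_{ji})=K^0_{ij}$ for $i,j<L$. This proves the claim.

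Finally, let $\ell_2(f)=[t^{L-1}]f$. When $\ell_2^{\otimes\nu}$ is applied to \eqref{pf}, only the block $K^0$ matters. Put $f_i(t)=\sum_{j<L}\varphi_i(t^j)\,t^{L-1-j}$. Then $\ell_2(f_ih)=\varphi_i(h)$ whenever $\deg h<L$. Choose
$$
K^0(t,t')=\sum_{i=1}^{\nu/2}\big(f_{2i-1}(t)f_{2i}(t')-f_{2i}(t)f_{2i-1}(t')\big).
$$
Then $\Pf(K^0(t_i,t_j))=\det(f_i(t_j))$. Since $\Delta^3$ is antisymmetric, each of the $\nu!$ terms of this determinant contributes $(\varphi_1\otimes\cdots\otimes\varphi_\nu)(\Delta^3)$.
\end{proof}

\begin{lemma}\label{cube}
The numbers $(\varphi_1\otimes\cdots\otimes\varphi_\nu)(\Delta^3)$, for even $\nu$ and rational functionals $\varphi_i$, are \#P-hard.
\end{lemma}
\begin{proof}
Let $\nu=2h$. For $1\le c\le h$ and $0\le r\le3$, put $\partial_{c,r}(f)=f^{(r)}(c)/r!$. Given vectors $w_{c,r}\in\mathbb Q^\nu$ and a parameter $\varepsilon$, set
$$
\varphi_i=\sum_{c,r}\varepsilon^r(w_{c,r})_i\,\partial_{c,r}.
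$$
By antisymmetry, our number is a sum over the sets $\{(c_1,r_1),\ldots,(c_\nu,r_\nu)\}$, listed lexicographically, of
$$
\varepsilon^{r_1+\cdots+r_\nu}\det(w_{c_1,r_1},\ldots,w_{c_\nu,r_\nu})\,
(\partial_{c_1,r_1}\otimes\cdots\otimes\partial_{c_\nu,r_\nu})(\Delta^3).
$$
Suppose that the point $c$ occurs $n_c$ times. The last factor vanishes unless the orders at $c$ add up to at least $3\binom{n_c}2$. Now
$$
\sum_c\binom{n_c}2\ge\sum_c(n_c-1)=h.
$$
Equality requires every $n_c\in\{1,2\}$, and hence every $n_c=2$. So the terms of order $\varepsilon^{3h}$ use the orders $\{0,3\}$ or $\{1,2\}$ at each point. Their total is
\begin{equation}\label{mixed}
\prod_{c<c'}(c'-c)^{12}\sum_{r\in\{0,1\}^h}(-3)^{r_1+\cdots+r_h}\det(w_{1,r_1},w_{1,3-r_1},\ldots,w_{h,r_h},w_{h,3-r_h}).
\end{equation}
This coefficient is tractable by interpolation in $\varepsilon$.

Let $(a_{ij})$ be a $q\times q$ matrix of zeros and ones. Take $h=q^2$ and identify the points $c$ with the pairs $(i,j)$. Label a basis of $\mathbb Q^h$ as $e_1,\ldots,e_q$ and $f_{ij}$ with $i<q$, $j\le q$. Put $f_{qj}=-\sum_{i<q}f_{ij}$. In $\mathbb Q^\nu=\mathbb Q^h\oplus\mathbb Q^h$, take
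$$
w_{c,0}=(a_{ij}e_i,0),\quad w_{c,3}=(0,e_i),\quad w_{c,1}=(-\tfrac13f_{ij},0),\quad w_{c,2}=(0,f_{ij}).
$$
Let $S=\{c:r_c=0\}$. Let $B_S$ be the matrix whose column $(i,j)$ is $e_i$ if $(i,j)\in S$, and $f_{ij}$ otherwise. Up to a sign depending only on $h$, the sum in \eqref{mixed} is
$$
\sum_S(\det B_S)^2\prod_{(i,j)\in S}a_{ij}.
$$
The columns of $B_S$ form a basis exactly when $S$ has one element in every row and every column. In that case $\det B_S=\pm1$. So the sum is $\per(a_{ij})$.
\end{proof}

\begin{theorem}\label{core}
Let $\theta=\frac12$ or $\theta=2$. The numbers $\Psi_k(a;G_X,H_{u_1,u_2})$, for rational $a,u_1,u_2$ and rational diagonal $k\times k$ matrices $X$, are \#P-hard.
\end{theorem}
\begin{proof}
Let $G$ be a rational series with $G(0)=1$, given modulo $s^{k+1}$. Then $G^{-1/\theta}\equiv|I-sX|$ modulo $s^{k+1}$, where the diagonal entries of $X$ are the complex roots of a monic rational polynomial of degree $k$. By Lemma \ref{interp}(3), $\Psi_k(a;G,H_{u_1,u_2})$ is tractable for every such $G$. If $\theta=\frac12$, Lemma \ref{psi}(2) gives the same conclusion for $\theta=2$, since a power of $H_{u_1,u_2}$ is again of that form. Now apply Lemmas \ref{twogroups}, \ref{universal} and \ref{cube} in turn.
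\end{proof}

\section{HYPERGEOMETRIC FUNCTIONS OF ONE AND TWO MATRIX ARGUMENTS}

We begin with the tractable case.

\begin{lemma}\label{easy}
Given $k$ and a rational diagonal matrix $X$, the rational function
$$
f_k(a,c)=\sum_{\kappa\vdash k}\frac{(a)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)}{k!}
$$
can be computed exactly in polynomial time.
\end{lemma}
\begin{proof}
The product $f_k(a,c)\prod_{i,j\le k}(c-\theta(i-1)+j-1)$ is a polynomial, of degree at most $k$ in $a$ and $k^2$ in $c$. So it suffices to compute $f_k(\theta r,c)$ for polynomially bounded even $r>0$ and integers $c\le-k$. Let $G$ be the Taylor polynomial of $G_X$ of degree $k$, and put $w_t(s)=s^{-c}G(-t/s)e^{-s}$. By \eqref{cauchy}, \eqref{binom} and \eqref{inv},
$$
f_k(\theta r,c)=[t^k]\frac{I(t)}{I(0)},\qquad I(t)=\int_{\R_+^r}|\Delta(s)|^{2\theta}\prod_iw_t(s_i)\,ds .
$$
By \cite{db}, $I(t)/r!$ equals
$$
\Pf\Big(\iint\mathrm{sgn}(s'-s)\,s^is'^jw_t(s)w_t(s')\,ds\,ds'\Big)_{0\le i,j<r}
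$$
in the real case, and $\Pf\big((j-i)\int s^{i+j-1}w_t(s)\,ds\big)_{0\le i,j<2r}$ in the quaternion case. For rational $t$, the weight $w_t$ is $e^{-s}$ times a rational polynomial. So the entries are rationals which can be computed in polynomial time. The polynomial $I(t)$ is then found by interpolation.
\end{proof}

Suppose that $0\le(a)_\kappa/(c)_\kappa\le1$ for all $\kappa$ with at most $m$ parts, and that $X$ has order $m$. Zonal polynomials have nonnegative coefficients, so
\begin{equation}\label{tail}
|f_k(a,c)|\le(m\|X\|)^k/k! .
\end{equation}
Hence ${}_1F_1(a;c;X)$ is tractable for such rational $a,c$ and bounded rational diagonal $X$.

\begin{theorem}\label{three}
Let $\F$ be the real field or the quaternion algebra, and fix rationals $y_0<y_1<y_2$. Consider ${}_0F_0(X,Y)$ for rational diagonal $X$ with $\|X\|\le1$, the multiplicities $M_j$ below being part of the input.
\begin{enumerate}
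\item[$(1)$] For $Y=\diag(y_0I_{M_0},y_1I_{M_1})$, it is tractable.
\item[$(2)$] For $Y=\diag(y_0I_{M_0},y_1I_{M_1},y_2I_{M_2})$, it is \#P-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) This follows from \eqref{two}, Lemma \ref{easy} and \eqref{tail}.

(2) Subtracting $y_0I$ from $Y$ changes the function by an elementary factor. So let $y_0=0$. Take $m\ge1$, an odd $r\ge1$, and
$$
M_0=m-1+(r+1)/\theta,\qquad M_1,M_2\ge m,\qquad N=M_0+M_1+M_2.
$$
Split the first $m$ columns of a Haar matrix into blocks $O_j$ with $M_j$ rows, and put $U_j=O_j^*O_j$. Then $(U_1,U_2)$ has the matrix Dirichlet density
$$
\frac{\Gamma_m(\theta N)}{\prod_j\Gamma_m(\theta M_j)}\,|U_1|^{\theta M_1-p_m}|U_2|^{\theta M_2-p_m}|I-U_1-U_2|^r
$$
on the set $U_1,U_2>0$, $U_1+U_2<I$. Let $Z$ be a rational diagonal $m\times m$ matrix with $I\le y_1Z\le2I$. Let $\mu$ be the law of $\tr Z(y_1U_1+y_2U_2)$. Then $\hat\mu(t)={}_0F_0(\diag(-tZ,0),Y)$, so the moments of $\mu$ are tractable by Lemma \ref{edge}(1).

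Where this trace is less than $1$, the constraint $U_1+U_2<I$ holds automatically. By \eqref{hom}, $\mu$ has the form \eqref{edgeform} on $[0,1)$, with $\rho=\theta mM$ and $M=M_1+M_2$. Its coefficients are
$$
c_k=\frac{\Gamma_m(\theta N)}{\Gamma_m(\theta M_0)}\,|y_1Z|^{-\theta M_1}|y_2Z|^{-\theta M_2}\;[t^k]\,\E|I-tV|^r .
$$
Here $V=Z^{-1/2}A^*Y'AZ^{-1/2}$ and $Y'=\diag(y_1^{-1}I_{M_1},y_2^{-1}I_{M_2})$, and the $M\times m$ matrix $A$ has density proportional to $\etr(-A^*A)$. The law of $A$ is unitarily invariant on both sides. Using \eqref{split} twice, then \eqref{lap} and \eqref{binom}, we get
$$
\frac{\E C_\kappa(V)}{k!}=\frac{(\theta M)_\kappa\,C_\kappa(Z^{-1})\,C_\kappa(Y')}{k!\,C_\kappa(I_M)}=P_\kappa(Z^{-1})\,Q_\kappa(Y')
$$
for $\kappa$ with at most $m$ parts. Therefore, with $\eta_j=1/y_j$,
$$
[t^k]\,\E|I-tV|^r=\Psi_k(-r;G_{Z^{-1}},H_{-\theta M_1,-\theta M_2}).
$$
This number is tractable by Lemma \ref{edge}(3). Take $m=k$. Lemma \ref{interp}(2) removes the restriction on the diagonal matrix $Z^{-1}$. Interpolation in $r,M_1,M_2$ then gives all the numbers of Theorem \ref{core}.
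\end{proof}

\section{THE DISTRIBUTION OF THE EXTREME EIGENVALUES}

Fix rationals $0<x<y$. We call $(m,n,\Sigma)$ \emph{admissible} if $n\ge m$, the matrix $\Sigma$ is rational and diagonal with $\frac12I\le\Sigma\le2I$, and, in the real case, $n-m$ is odd. Then the exponent $\gamma$ in \eqref{dens} is a nonnegative integer. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $W\sim W_m(n,\Sigma)$.

\begin{theorem}\label{marginal}
For real and for quaternion Wishart matrices with admissible parameters, $P(\lambda_{\max}<y)$ and $P(\lambda_{\min}>x)$ are tractable.
\end{theorem}
\begin{proof}
By \cite[\S9.7]{muir} and \cite[Theorem 5.1]{lx},
\begin{align*}
P(\lambda_{\max}<y)&=\frac{\Gamma_m(p_m)}{\Gamma_m(\theta n+p_m)}\,|\theta y\Sigma^{-1}|^{\theta n}\,{}_1F_1(\theta n;\theta n+p_m;-\theta y\Sigma^{-1}),\\
P(\lambda_{\min}>x)&=\etr(-\theta x\Sigma^{-1})\sum_{k=0}^{m\gamma}\ \sum_{\kappa\vdash k,\ k_1\le\gamma}\frac{C_\kappa(\theta x\Sigma^{-1})}{k!}.
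\end{align*}
The first is tractable by Lemma \ref{easy} and \eqref{tail}. For the second, note that $(-\gamma)_\kappa\ne0$ exactly when $k_1\le\gamma$. So the inner sum is the value at $c=-\gamma$ of the rational function $f_k(-\gamma,c)$, which Lemma \ref{easy} computes.
\end{proof}

For the joint distribution, we shall push a block of the matrix to the upper end of the interval. The next lemma describes the effect on the remaining block.

\begin{lemma}\label{block}
Let $N=B+m$, and let $U$ be uniformly distributed on $\{0<U<I_N\}$. Define matrices $R,A,T$, of sizes $B\times B$, $B\times m$ and $m\times m$, by
$$
U=\begin{pmatrix}U_{11}&U_{12}\\U_{12}^*&U_{22}\end{pmatrix}
=\begin{pmatrix}I-R&(R-R^2)^{1/2}A\\A^*(R-R^2)^{1/2}&T+A^*RA\end{pmatrix}.
$$
\begin{enumerate}
\item[$(1)$] $R$ is independent of $(A,T)$. The densities of $R$ on $0<R<I$ and of $T$ on $0<T<I$ are elementary constants times $|R|^{\theta m}|I-R|^{\theta m}$ and $|I-T|^{\theta B}$, respectively.
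\item[$(2)$] Let $F$ be a polynomial in $U$ that is invariant under conjugation by the unitary matrices $\diag(O,I_m)$. Then $\E(F(U)\mid R)$ is a polynomial in $R$ of degree at most $\deg F$. Its constant term is $\E F(\diag(I_B,T))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The Schur complements of the upper left blocks in $U$ and $I-U$ are $T$ and $I-T-A^*A$. So $0<U<I$ is equivalent to
$$
0<R<I,\qquad T>0,\qquad A^*A<I-T .
$$
The Jacobian is $|R-R^2|^{\theta m}$. This gives the independence and the density of $R$. The volume of $\{A:A^*A<I-T\}$ is proportional to $|I-T|^{\theta B}$, which gives the density of $T$. The normalizing constants are matrix beta integrals, and so they are elementary.

(2) The pairs $(OA,T)$ and $(A,T)$ have the same law. Hence the conditional expectation is a symmetric function of the eigenvalues $r_i$ of $R$, and we may take $R$ diagonal. Then $F(U)$ is a polynomial in the $r_i$ and the $(r_i-r_i^2)^{1/2}$, of degree at most $\deg F$. Changing the sign of the $i$th square root has the same effect as changing the sign of the $i$th row of $A$. So its odd powers have expectation zero. At $R=0$ we have $U=\diag(I_B,T)$.
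\end{proof}

\begin{theorem}\label{main}
Fix rationals $0<x<y$. For real Wishart matrices with admissible parameters, the probabilities
$$
P(x<\lambda_{\min},\ \lambda_{\max}<y)=P(xI<W<yI)
$$
are \#P-hard. The same is true for quaternion Wishart matrices.
\end{theorem}
\begin{proof}
Let $m$ and $B$ be even and positive, and let $\gamma$ be odd and positive. Put
$$
N=B+m,\qquad n=N-1+(\gamma+1)/\theta,\qquad \eta=(y-x)/x.
$$
We use the oracle for $W\sim W_N(n,\Sigma)$ with $\Sigma$ near $I$. These parameters are admissible, and the exponent in \eqref{dens} is $\gamma$. Let $U,R,T$ be as in Lemma \ref{block}.

\emph{Step 1: moments of $U$.} Substitute $W=x(I+\eta U)$ in \eqref{dens}. The probability becomes an elementary constant times $\Phi(\theta(y-x)\Sigma^{-1})$, where
$$
\Phi(X)=\E\big[\etr(-XU)\,|I+\eta U|^\gamma\big].
$$
So $\Phi$ is tractable at rational diagonal matrices near $X_0=\theta(y-x)I$.

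Let $X$ be any rational diagonal matrix with polynomially bounded entries. Let $\mu$ be the law of $\tr(X-X_0)U$, weighted by $\etr(-X_0U)|I+\eta U|^\gamma$. Then $\hat\mu(t)=\Phi(X_0+t(X-X_0))$. By Lemma \ref{edge}(1) and (2), $\Phi(X)=\hat\mu(1)$ is tractable. Applying Lemma \ref{edge}(1) to $\Phi(tX)$, we see that $\E[(\tr XU)^j|I+\eta U|^\gamma]$ is tractable.

Now let $Z$ be a rational diagonal $m\times m$ matrix with $I\le Z\le2I$, and put
$$
F_l(U)=(\tr ZU_{22})^l\,|I+\eta U|^\gamma .
$$
Take $X=\diag(\tau I_B,Z)$ and interpolate in $\tau$. Since $\tr R=B-\tr U_{11}$, we find that all the numbers $\E[(\tr R)^jF_l(U)]$ are tractable.

\emph{Step 2: the upper end.} These numbers are the moments of the law of $\tr R$, weighted by $F_l(U)$. On the set $\{R>0,\ \tr R<1\}$, the constraint $R<I$ holds automatically. By Lemma \ref{block}, the weighted density of $R$ there is an elementary constant times
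$$
|R|^{\theta m}\cdot|I-R|^{\theta m}\,\E(F_l(U)\mid R).
$$
Since $\theta m$ is an integer, the product of the last two factors is a polynomial. By \eqref{hom}, the weighted law of $\tr R$ has the form \eqref{edgeform}, with $\rho=B(p_B+\theta m)$. Its coefficient $c_0$ is an elementary constant times
$$
\E F_l(\diag(I_B,T))=(1+\eta)^{B\gamma}\,\E\big[(\tr ZT)^l\,|I+\eta T|^\gamma\big].
$$
By Lemma \ref{edge}(3), the last expectation is tractable.

\emph{Step 3: the lower end.} We now have the moments of the law of $\tr ZT$, weighted by $|I+\eta T|^\gamma$. On the set $\{T>0,\ \tr ZT<1\}$, the constraint $T<I$ holds automatically. Take $\eta_1=1$ and $\eta_2=-\eta$ in \S3. By Lemma \ref{block}(1), the weighted density of $T$ is an elementary constant times the polynomial
$$
|I-T|^{\theta B}\,|I+\eta T|^\gamma=|H_{\theta B,\gamma}(T)| .
$$
By \eqref{hom} and Lemma \ref{psi}(1), the weighted law of $\tr ZT$ has the form \eqref{edgeform}, with $\rho=mp_m$. Its coefficient $c_k$ is an elementary constant times
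$$
\Psi_k(p_m;G_{Z^{-1}},H_{\theta B,\gamma}).
$$
So this number is tractable, by Lemma \ref{edge}(3).

\emph{Step 4: freeing the parameters.} By Lemma \ref{interp}(2), we may replace $Z^{-1}$ by any rational diagonal $m\times m$ matrix. Let $X$ be a rational diagonal $k\times k$ matrix. Padding $X$ with zeros does not change $G_X$. Hence $\Psi_k(p_m;G_X,H_{\theta B,\gamma})$ is tractable for all even $m\ge k$, all even $B$ and all odd $\gamma$. These three parameters vary independently. By Lemma \ref{interp}(1), $\Psi_k(a;G_X,H_{u_1,u_2})$ is tractable for all rational $a,u_1,u_2$. The assertion now follows from Theorem \ref{core}.
\end{proof}

\begin{corollary}
Suppose that the permanent of a $0$--$1$ matrix cannot be computed in polynomial time. Then in neither the real nor the quaternion case can $P(xI<W<yI)$ be written, for all admissible parameters, as a determinant or a Pfaffian of given polynomially bounded order with tractable entries.
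\end{corollary}
\begin{proof}
Tractable entries are bounded by $2^{\poly}$. So an error $\varepsilon\le1$ in the entries changes the determinant or Pfaffian by at most $2^{\poly}\varepsilon$. Both functions can be computed in polynomial time for rational matrices. Such a formula would therefore make the probability tractable, and Theorem \ref{main} would give a polynomial-time algorithm for the permanent.
\end{proof}

\begin{remark}
The reductions use polynomially many binary places. Simulation estimates the probability in Theorem \ref{main} within $\varepsilon$ from $O(\varepsilon^{-2})$ samples, and this does not conflict with the theorem. The proofs do not cover the distribution of the ratio $\lambda_{\max}/\lambda_{\min}$.
\end{remark}

\end{document}
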